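# Effective dimension and quantum speedup of Gaussian-kernel density peak clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of quantum algorithms for density peak decision clustering depends on the height $H$ of the graph of nearest-highers. Magano, Buffoni, and Omar observed that $H\approx n^{1/d_{\rm eff}}$ on datasets of size $n$, and asked what determines the effective dimension $d_{\rm eff}$. We answer this for a Gaussian kernel of fixed width and independent samples from a $\beta$-Hölder density with exponential tails, in fixed dimension $d\ge2$. Up to logarithmic factors, the largest height over this class is $n^{1/d_*}$, where
$$d_*=\min\{d,\;2+\beta-1/d\}.$$
Sufficiently smooth densities have $d_{\rm eff}=d$. For rougher ones, $d_{\rm eff}$ can be below $2$ in every dimension, or can fail to exist. For Euclidean distances, we then solve decision clustering with densities accurate to $\varepsilon$ in $\tilde O(n^{1/2+1/d_*}+1/\varepsilon)$ quantum queries. Classical algorithms need $\Omega(n)$ queries on some distributions of the same class.

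## I. Introduction

Rigorous speedups in quantum machine learning often involve a parameter of the dataset. Whether such a speedup is real depends on how that parameter grows with the amount of data, and this is usually left to heuristics.

Density peak clustering (DPC) [1], a close relative of quick shift [2], is a clear example. It gives each of the $n$ elements a density and links it to its *nearest-higher*, the closest element of larger density. Cutting the long links leaves a forest, whose trees define the clusters. Working in the distance oracle model of Ref. [3], Magano, Buffoni, and Omar [4] studied the following task.

**Decision Clustering.** Determine whether two specified elements belong to one cluster.

Their quantum algorithm makes $\tilde O(n^{3/2}H)$ queries, where $H$ is the height of the forest. They argued informally that $H\sim n^{1/d}$ for uniform data in $\mathbb R^d$. On other data they fitted $H\sim n^{1/d_{\rm eff}}$, finding $d_{\rm eff}<d$. They left open what determines $d_{\rm eff}$, and whether it can always be defined from the scaling of nearest neighbours. Sousa and Magano [5] later obtained $\tilde O(n/\varepsilon+\sqrt nH)$ queries with densities estimated to accuracy $\varepsilon$. That bound again has $H$ as a parameter.

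Related paths have been studied in stochastic geometry, for radial and directed spanning trees and other navigation rules [6–9]. There the target or direction is prescribed, and the points have a homogeneous or regular intensity. Zhang and Chen [10] prove convergence of graph distances for a gradient-guided variant of DPC. In the problem of Ref. [4], the ranking is computed from the sample and may have degenerate critical points. Moreover, the sampling density may vanish on a complicated set.

In this work, we determine the worst-case growth of $H$ over Hölder classes. Let the data be independent samples from a $\beta$-Hölder density on $\mathbb R^d$ with exponential tails, where $\beta=0$ means bounded. Fix $d\ge2$, a Gaussian kernel, and the cutting threshold, and put
$$d_*=\min\{d,\;2+\beta-1/d\}.\tag{1}$$
We prove that $H=\tilde O(n^{1/d_*})$ with high probability (Claim 6). If $\beta\ge d-2+1/d$, every such density has $H=\tilde\Theta(n^{1/d})$ (Claim 7). Below that smoothness the informal law fails. There is a density for which a positive fraction of the elements have depth $\tilde\Omega(n^{1/d_*})$, and another for which $d_{\rm eff}$ does not exist (Claim 9). So the condition $d_{\rm eff}>2$ of Ref. [4] is guaranteed on the class, in the sense that $d_*>2$, exactly when
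$$d\ge3\quad\text{and}\quad\beta>1/d.\tag{2}$$

The upper bound holds simultaneously for all rankings given by Gaussian mixtures of the kind defined in Section III, even those chosen after seeing the data. For Euclidean distances and densities accurate to $\varepsilon$, this gives a quantum algorithm with $\tilde O(n^{1/2+1/d_*}+1/\varepsilon)$ queries (Claim 8). Classically, $\Omega(n)$ queries are necessary on some distributions of the class (Claim 4). Under (2), and for $n^{-1/2}\le\varepsilon\le1/25$, this is a polynomial advantage over every classical algorithm.

Section II gives the data model and the tools we need, and Section III describes DPC. Section IV presents the quantum algorithm, whose cost depends on the height. Section V bounds the height, Section VI shows that the bound is attained, and Section VII concludes. Quoted results are labelled as theorems. Ours are labelled as claims, and each is proved by the argument preceding it.

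## II. Preliminaries

### A. Data model

Fix $d\ge2$, $\beta\ge0$, $A\ge1$, and a semialgebraic set $\Omega\subseteq\mathbb R^d$. For $\beta>0$, the $C^\beta$ norm bounds the derivatives up to order $q=\lceil\beta\rceil-1$ and the $(\beta-q)$-Hölder constants of those of order $q$. For $\beta=0$ it is the supremum norm.

The class $\mathcal F_\beta$ consists of the probability densities $f$ with $\int e^{|x|/A}f(x)\,dx\le A$ and
$$A^{-1}f_0\mathbf 1_\Omega\le f\le f_0\mathbf 1_\Omega\quad\text{for some } f_0\ge0\text{ with }\|f_0\|_{C^\beta}\le A.\tag{3}$$
For suitable $A$ and $\Omega$, uniform distributions on balls and nondegenerate finite Gaussian mixtures belong to $\mathcal F_\beta$ for any $\beta$. The elements $x_1,\dots,x_n$ are drawn independently from $\mu=f\,dx$.

An oracle returns
$$\operatorname{dist}(x_i,x_j)=|\Phi(x_i)-\Phi(x_j)|,$$
where $\Phi$ is a fixed polynomial map satisfying $\operatorname{dist}(x,y)\ge|x-y|$. The *Euclidean case* is $\Phi(x)=x$. Other choices allow extra features that are polynomial functions of $d$ free ones. Quantum algorithms may query the oracle in superposition. We count only queries, and we disregard the rounding of distances.

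Throughout, $n$ is large. A quantity is *polylog* if it is at most $(\log n)^C$, with $C$ depending only on $d,\beta,A,\Omega,\Phi$. Tildes hide polylog factors. Set
$$\Lambda=(\log n)^2,\qquad \mathcal C=[-\Lambda,\Lambda]^d,\qquad \zeta=n^{-d-\beta-1}.$$
On $\mathcal C$ we have $\operatorname{dist}(x,y)\le\kappa|x-y|$ for a polylog $\kappa\ge1$. By the tail condition, with probability at least $1-n^{-2}$,
$$|x_j|\le\Lambda/(4\sqrt d)\quad\text{for all }j.\tag{4}$$
The ball $B(x,t)$ is open and Euclidean.

### B. Quantum routines

**Theorem 1** (Minimum finding and mean estimation [11–13]). *With failure probability at most $\xi$, a minimizer of a function on $\{1,\dots,n\}$ can be found with $O(\sqrt n\log(1/\xi))$ quantum queries. If its values lie in $[0,1]$, its mean can be estimated within $\varepsilon$ with $O(\varepsilon^{-1}\log(1/\xi))$ queries.*

### C. Polynomials and tame sets

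A subset of a space of fixed dimension is *tame* if it is a Boolean combination of polylog many polynomial inequalities of polylog degree. The coefficients are arbitrary real numbers. A tame subset of $\mathbb R$ is a union of polylog many intervals, possibly single points.

**Theorem 2** (Quantifier elimination [14, Ch. 14]). *A first-order formula over the reals with a bounded number of variables, involving $s$ polynomials of degree at most $N\ge2$, is equivalent to a quantifier-free formula involving $(sN)^{O(1)}$ polynomials of degree $N^{O(1)}$.*

Thus tameness survives a bounded number of projections, complements, closures, suprema, and infima. The resulting bounds are uniform in any real parameters.

**Theorem 3** (Wongkew [15]). *Let $Z$ be the zero set of a nonzero polynomial of degree at most $N$, intersected with a ball of radius $r$ in $\mathbb R^d$. For $w\le r$, the $w$-neighbourhood of $Z$ has volume at most $C_dN^dwr^{d-1}$.*

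**Theorem 4** (Cartan's estimate [16, Lecture 11]). *Let $F$ be entire, with $|F(0)|=1$ and $|F|\le M$ on $|z|\le2eR$. For small $\lambda>0$, we have $\log|F(z)|\ge-\log(15e^3/\lambda)\log M$ on $|z|\le R$, outside discs whose radii sum to at most $\lambda R$.*

Volume cannot be expressed by a first-order formula, so we use a substitute. For $Y\subseteq\mathbb R^0$, let $v(Y)$ be $1$ if $Y$ is nonempty and $0$ otherwise. For bounded $Y\subseteq\mathbb R^k$, let $Y^t\subseteq\mathbb R^{k-1}$ be the set of points whose fibre in $Y$ contains an open interval of length $t$. Define
$$v(Y)=\sup_{t>0}t\,v(Y^t).$$
This is monotone in $Y$ and is given by a first-order formula of bounded length. For semialgebraic $Y$, Fubini's theorem gives $v(Y)\le\operatorname{vol}Y$.

Conversely, let $Y$ be tame and lie in a cube of polylog side $\ell$. Each fibre consists of at most $s$ intervals, with $s$ polylog. The longest interval over $y$ has length at most $\zeta+\sum_t t\mathbf 1[y\in Y^t]$, where $t$ runs over the $O(\log n)$ values $\zeta2^j\le\ell$, $j\ge0$. Hence
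$$\operatorname{vol}Y\le s\zeta\ell^{k-1}+s\sum_t t\operatorname{vol}Y^t.$$
Each $Y^t$ is tame, and $t\,v(Y^t)\le v(Y)$. Induction on $k$ gives the following.

**Claim 1.** *If $Y$ is tame and lies in a cube of polylog side, then $v(Y)\le\operatorname{vol}Y\le K(v(Y)+\zeta)$ for a polylog $K$.*

## III. Density peak clustering

For a width $d_c\in[1/A,A]$, the normalized DPC density is
$$\rho(x)=\frac1n\sum_{j=1}^n e^{-\operatorname{dist}(x,x_j)^2/d_c^2}.$$
Each element is linked to a closest element of strictly larger density, if there is one. Links longer than a threshold $\delta_c>0$ are deleted. The *depth* of an element is the number of links on the remaining path from it, and $H$ is the largest depth. A path ends at a root if the density at its end exceeds a threshold $\rho_c$, and at an outlier otherwise. Two elements share a cluster if they lead to the same root.

We will also rank elements by other functions. A *score* is a function
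$$g(x)=\int e^{-\operatorname{dist}(x,z)^2/d_c^2}\,\nu(dz),$$
with $\nu$ any probability measure on $\mathcal C$ and $d_c\in[1/A,A]$. Let $\bar H$ be the largest number of links in a nearest-higher path, over all scores and with no links deleted. Under (4), $\rho$ is a score, so $H\le\bar H$.

We now replace the scores by a small set of polynomials. The first step is to show that a score is never almost constant on a large set.

Let $U$ be a polylog bound for $\operatorname{dist}^2/d_c^2$ on $\mathcal C\times\mathcal C$. Fix a score $g$, a level $|a|\le2$, and $x'\in[-\Lambda,\Lambda]^{d-1}$. The function $F(t)=g(t,x')-a$ is entire, and $\log|F|$ is at most polylog on discs of polylog radius about $0$.

For $T=\Lambda+A\sqrt{U+2}$, we have $g(0,x')\ge e^{-U}$ and $g(T,x')\le e^{-U-2}$. So $|F(t_0)|\ge e^{-U}/3$ for some $t_0\in\{0,T\}$. Apply Theorem 4 to $F(t_0+\cdot)/F(t_0)$, with $R=2T$ and $\lambda=\zeta/(4T(2\Lambda)^{d-1})$, and integrate over $x'$. This gives a polylog $V\ge2\log n$, independent of $g$ and $a$, such that
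$$\operatorname{vol}\{x\in\mathcal C:|g(x)-a|<e^{-V}\}\le\zeta.$$
For $|a|>2$ this set is empty.

Put $\tau=e^{-V}/4$ and $M=\lceil e^2U+V+3\rceil$. On $[0,U]$, the first $M$ Taylor terms of $e^{-s}$ have error at most $U^M/M!\le e^{-M}\le\tau/2$. Substituting them in $g$ gives a polynomial of polylog degree with coefficients of size at most $\exp(\mathrm{polylog})$. Rounding these to a grid of mesh $\exp(-\mathrm{polylog})$ costs at most another $\tau/2$ on $\mathcal C$. Let $\mathcal P$ be the set of all polynomials so obtained. If $P$ comes from $g$, then $|P-a|\le2\tau$ implies $|g-a|<e^{-V}$.

**Claim 2.** *There are $0<\tau\le n^{-2}$ and a set $\mathcal P$ of polynomials of degree at most $N$, with $N$ and $\log|\mathcal P|$ polylog, such that every score is within $\tau$ of some $P\in\mathcal P$ on $\mathcal C$. Every $P\in\mathcal P$ satisfies $-1<P<2$ on $\mathcal C$ and*
$$\operatorname{vol}\{x\in\mathcal C:|P(x)-a|\le2\tau\}\le\zeta\quad\text{for all }a\in\mathbb R.\tag{5}$$

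## IV. Quantum algorithm

In this section distances are Euclidean. Following Ref. [5], we allow estimated densities.

**$\varepsilon$-Decision Clustering.** Give the answer that DPC produces for some pairwise distinct densities $\tilde\rho(x_j)$ satisfying $|\tilde\rho(x_j)-\rho(x_j)|\le\varepsilon$.

Whenever errors of this size leave the clusters unchanged, this is the exact answer. We take $1/n\le\varepsilon\le1$.

Almost surely $x_1,\dots,x_{d+1}$ are affinely independent. Once their mutual distances are known, $d+1$ queries give the coordinates of any element in an orthonormal frame centred at $x_1$. In particular, $O(n)$ classical queries reveal the whole dataset, so a quantum advantage requires a sublinear algorithm.

Let $\mathcal C'$ be the cube of half-side $\Lambda/(2\sqrt d)$ about the origin of this frame. Under (4), it contains the dataset and lies in $\mathcal C$. As in the fast Gauss transform [17], we exploit the fact that a Gaussian sum is nearly a polynomial. Take the product grid of $(N+1)^d$ Chebyshev nodes in $\mathcal C'$. By the standard bound on its Lebesgue constant, a polynomial of degree at most $N$ is bounded on $\mathcal C'$ by $K_0=O(\log^dN)$ times its largest absolute value at the nodes.

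The algorithm has four steps.

1. Estimate $\rho$ at each node within $\varepsilon/(8K_0)$, using $\tilde O(1/\varepsilon)$ queries in total.
2. Without further queries, choose a score $g_0$, with $\nu$ supported on $\mathcal C'$, that matches all estimates to this accuracy. If the estimates are accurate then one exists, since $\rho$ qualifies.
3. Draw $z$ uniformly from $\mathcal C'$ and put $g=(1-\varepsilon/2)g_0+(\varepsilon/2)e^{-|\,\cdot\,-z|^2/d_c^2}$.
4. As in Ref. [4], follow the nearest-higher paths of the two given elements by minimum finding, now using $g$ as the density. Compare their endpoints.

By Claim 2, $g_0-\rho$ is within $2\tau$ of a polynomial of degree at most $N$. So, on $\mathcal C'$,
$$|g_0-\rho|\le\varepsilon/4+2\tau(K_0+1)\le\varepsilon/2,$$
and hence $|g-\rho|\le\varepsilon$. For $x\ne y$, the difference $g(x)-g(y)$ is a nonconstant analytic function of $z$, so almost surely there are no ties.

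Evaluating $g$ at an element takes $O(1)$ queries. Since $g$ is a score, each path has at most $\bar H$ links. We use Theorem 1 with $\xi=n^{-3}$ in every call.

**Claim 3.** *In the Euclidean case, under (4), $\varepsilon$-decision clustering can be solved with probability at least $1-1/n$ using $\tilde O(\sqrt n(\bar H+1)+1/\varepsilon)$ quantum queries.*

We now show that no classical algorithm is sublinear on the whole class. Take $d_c=1$, $\delta_c=3/2$, and $\rho_c=0$. Let $f$ consist of three translates of a smooth bump of radius $10^{-3}$, centred at $0,e_1,2e_1$, with masses $1/4$, $1/n$, and $3/4-1/n$. For $\Omega=\mathbb R^d$ and large fixed $A$, this lies in $\mathcal F_\beta$ for every large $n$.

With probability $1-o(1)$, the values of $\rho$ on the three bumps are within $0.005$ of $0.264$, $0.368$, and $0.755$. Errors $\varepsilon\le1/25$ preserve this order. The two outer bumps then share a cluster exactly when the middle bump contains an element.

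Suppose that an algorithm receives the pair $x_1,x_2$ and makes at most $n/50$ queries. Reveal to it the coordinates of this pair and of every element it touches. With probability at least $3/8-1/25-o(1)$, the pair lies in opposite outer bumps and no revealed element lies in the middle one.

Given what was revealed, the other elements are still independent with law $\mu$. The middle bump is therefore empty with conditional probability between $e^{-1}-o(1)$ and $e^{-24/25}+o(1)<1/2$. The error probability is at least $0.335/e-o(1)>1/10$.

**Claim 4.** *For these distributions and parameters, and $\varepsilon\le1/25$, every classical algorithm for $\varepsilon$-decision clustering with error probability at most $1/10$ needs more than $n/50$ queries.*

## V. Height of trees

The plan is as follows. We cut space into about $1/w$ slabs between level sets of the score. Suppose that a ball of radius at most $r$ has almost no mass above a slab. Smoothness will then bound the expected number of elements of the slab near its centre by roughly $nw^{1+\beta}r^{d-1}$. When this is small, a path with steps shorter than $r$ soon leaves the slab. Only about $r^{-d}$ steps are longer than $r$, and the choice $r^{-d}=1/w$ leads to (1).

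The main difficulty is to construct the slabs with no assumption on critical points. We do so by following a tame curve through the places where superlevel sets shrink fastest. This adapts the argument that bounds the lengths of gradient trajectories [18] and of tame sweeping processes [19]. Here it is applied to local weighted volumes.

### A. Construction of the slabs

Fix $P\in\mathcal P$ and $w,\eta\in(0,1)$, with $1/\eta$ polylog. Let $\Pi$ be the space of polynomials of degree at most $\beta$, with norm $\|p\|=\sup_{\mathcal C}|p|$. Write
$$S(a,b)=\{y\in\Omega\cap\mathcal C:a<P(y)\le b\},\qquad E(b)=\{y\in\Omega\cap\mathcal C:P(y)>b\},$$
$$I_p(Y)=\int_Y|p|,\qquad J_p(Y)=v\big(\{(y,s):y\in Y,\ 0<s<|p(y)|\}\big).$$
Claim 1 gives a polylog $K\ge1$ such that
$$J_p(Y)\le I_p(Y)\le K(J_p(Y)+\zeta)\tag{6}$$
whenever $\|p\|=1$ and $Y$ is the intersection of a ball with $S(a,b)$ or $E(b)$.

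Call $x$ a *witness* for $(a,b)$ if some $p\in\Pi$ of norm one satisfies
$$J_p\big(S(a,b)\cap B(x,w)\big)>\frac\eta K\Big(J_p\big(E(b)\cap B(x,3w)\big)+\zeta\Big).\tag{7}$$
By Theorem 2, this is a tame condition on $(a,b,x)$. It persists when $b$ increases. It also forces $a<b$, $a<2$, and $x$ to be within $w$ of $\mathcal C$.

Let $b(a)$ be the infimum of the $b$ for which $(a,b)$ has a witness, or $\infty$ if there is none. Define
$$a_0=-1,\qquad a_{i+1}=b(a_i)+\tau.$$
Each step adds at least $\tau$, so we reach $a_m=\infty$ for some $m$. For $0\le i<m$, define the slab and the region above it by
$$S_i=\{y\in\Omega\cap\mathcal C:a_i-\tau\le P(y)\le a_{i+1}+\tau\},\qquad E_i=E(a_{i+1}+\tau).$$

*The slabs are thin.* Put $b=a_{i+1}-2\tau$, or $b=2$ if $a_{i+1}=\infty$. Then $(a_i,b)$ has no witness. By (6), for all $x$ and all $p$ of norm one,
$$I_p\big(S(a_i,b)\cap B(x,w)\big)\le\eta I_p\big(E(b)\cap B(x,3w)\big)+(K+1)\zeta.$$
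By (5), $S_i\setminus S(a_i,b)$ has volume at most $2\zeta$, and $E(b)\setminus E_i$ has volume at most $\zeta$. So for all $x\in\mathbb R^d$ and $p\in\Pi$,
$$\int_{S_i\cap B(x,w)}|p|\le\eta\int_{E_i\cap B(x,3w)}|p|+(K+4)\zeta\|p\|.\tag{8}$$

*The slabs are few.* When $b(a)<\infty$, let $\gamma(a)$ be the lexicographically least point in the closure of the set of witnesses for $(a,b(a)+\tau)$. That set is nonempty and bounded, and the graph of $\gamma$ is tame.

Cut $[-\Lambda-1,\Lambda+1]^d$ into cells of diameter at most $w/2$, using $O(\Lambda/w)$ hyperplanes. The set of $a$ for which $\gamma(a)$ lies on a given side of one hyperplane is a union of polylog many intervals. Hence the domain of $\gamma$ splits into $\tilde O(1/w)$ intervals, on each of which $\gamma$ stays in one cell.

Fix one of these intervals and a point $z$ of its cell. We show that the interval contains only polylog many of the $a_i$. Define a decreasing sequence of norms on $\Pi$ by
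$$\|p\|_i=I_p\big(E(a_i)\cap B(z,2w)\big)+\zeta\|p\|.$$
If $a_i$ lies in the interval, then $(a_i,a_{i+1})$ has a witness $x$ with $|x-z|<w$. Thus $B(x,w)\subseteq B(z,2w)\subseteq B(x,3w)$. For the corresponding $p$, (6) and (7) give
$$\|p\|_i-\|p\|_{i+1}>\eta'\|p\|_{i+1},\qquad \eta'=\frac{\eta}{2K^2}.$$

Let $\mathcal B_i$ be the unit ball of $\|\cdot\|_i$, so that $\mathcal B_i\subseteq\mathcal B_{i+1}$. Rescale $p$ to have $\|p\|_{i+1}=1$, and put $s=\eta'/3$. The set $(1-s)p+s\mathcal B_i$ lies in $\mathcal B_{i+1}$. It misses $\mathcal B_i$, because $(1-s)(1+\eta')-s\ge1$. Therefore
$$\operatorname{vol}\mathcal B_{i+1}\ge(1+s^{\dim\Pi})\operatorname{vol}\mathcal B_i.$$
All these norms lie between $\zeta\|\cdot\|$ and $C\|\cdot\|$. Such an increase can thus occur only $O(s^{-\dim\Pi}\log n)$ times, which is polylog.

**Claim 5.** *For every $P\in\mathcal P$ there are levels $-1=a_0<\dots<a_m=\infty$, with $m=\tilde O(1/w)$, whose slabs satisfy (8).*

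### B. Mass of a slab

With $c>0$ a small constant and $C_0$ a large one, set
$$\theta=\frac1{8\cdot10^d\kappa^{d+1}},\qquad L=\big\lceil2\log(n^{d+5}|\mathcal P|)\big\rceil,\qquad\eta=\frac{c\theta}L,$$
$$w=(n\log^{C_0}n)^{-1/d_*},\qquad r=w^{1/d}.$$
Since $d_*\ge3/2$, we have $w\ge1/n$ and $m\le n$.

Fix $P$ and a slab $S_i$, and define
$$R(y)=\max\Big\{w,\ \sup\{t\in[0,r]:n\mu(E_i\cap B(y,t))\le L\}\Big\}.$$
This function is $1$-Lipschitz, takes values in $[w,r]$, and does not depend on the sample. The mass of a ball is continuous in its radius. So $n\mu(E_i\cap B(y,R(y)))$ is at most $L$ if $R(y)>w$, and at least $L$ if $R(y)<r$.

We show that
$$n\mu\big(S_i\cap B(y,R(y)/2)\big)\le\theta\quad\text{for all }y.\tag{9}$$
If $R(y)\le8w$, the left side is $O(nw^d)=O(\log^{-C_0}n)$, which suffices.

Otherwise, tile space with cubes $Q$ of diameter $w$ and centres $x_Q$. Taking $p=1$ in (8) shows that $\operatorname{vol}(S_i\cap Q)<\operatorname{vol}Q$. So every cube that meets $S_i$ also meets its boundary. That boundary lies in the zero set of a nonzero polynomial of polylog degree. By Theorem 3, at most $K_1(r/w)^{d-1}$ cubes meet $S_i\cap B(y,R(y)/2)$, where $K_1$ is polylog and independent of $C_0$.

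For one of these cubes, let $p$ be the Taylor polynomial of $f_0$ at $x_Q$, with $p=0$ if $\beta=0$. Then $|f_0-p|\le Cw^\beta$ on $B(x_Q,3w)$. Also $\|p\|$ is polylog, so $(K+4)\zeta\|p\|\le w^{d+\beta}$. Combining (3) and (8),
$$\mu(S_i\cap Q)\le A\eta\,\mu\big(E_i\cap B(x_Q,3w)\big)+Cw^{d+\beta}.$$
The balls $B(x_Q,3w)$ lie in $B(y,R(y))$ and have bounded overlap. Summing over the cubes bounds the left side of (9) by
$$CA\eta L+CK_1\,nw^{1+\beta}r^{d-1}.$$
Finally, $w^{1+\beta}r^{d-1}=w^{2+\beta-1/d}\le w^{d_*}$. Both terms are at most $\theta/2$ for suitable $c$ and $C_0$, which proves (9).

### C. Length of a path

A *chain* is a sequence of distinct elements of the dataset in $S_i$ satisfying $|y_{t+1}-y_t|\le\kappa R(y_t)$. To count chains, define
$$(\mathsf T\varphi)(x)=n\int_{S_i}\mathbf 1\big[|y-x|\le\kappa R(x)\big]\,\varphi(y)\,\mu(dy).$$

Put $\varrho=\kappa R(x)$. In the range of integration we have $R(y)\le2\varrho$. For $j\ge0$, consider the part of this range where $2^{-j}\varrho<R(y)\le2^{1-j}\varrho$. A maximal $2^{-j-1}\varrho$-separated subset of it has at most $(5\cdot2^j)^d$ points, and the balls in (9) around these points cover it. Taking $\varphi=R^{d+1}$, we obtain
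$$(\mathsf T\varphi)(x)\le\sum_{j\ge0}(5\cdot2^j)^d\,\theta\,(2^{1-j}\varrho)^{d+1}=\tfrac12\varphi(x).$$
Since $w^{d+1}\le\varphi\le1$, the expected number of chains with $L$ steps is at most
$$n\int_{S_i}\mathsf T^L1\,d\mu\le n^{d+2}2^{-L}.$$

Next, condition on an element $x_j$ with $R(x_j)<r$. The probability that no other element falls in $E_i\cap B(x_j,R(x_j))$ is at most $(1-L/n)^{n-1}\le e^{-L/2}$.

There are at most $n|\mathcal P|$ pairs $(P,i)$. By a union bound, with probability at least $1-1/n$, condition (4) holds and every pair has these two properties:

* (i) No chain has $L$ steps.
* (ii) Every element $x_j$ with $R(x_j)<r$ has an element of $E_i$ within Euclidean distance $R(x_j)$.

Work on this event. Take any score $g$, any of its nearest-higher paths $y_0,\dots,y_h$, and a polynomial $P\in\mathcal P$ within $\tau$ of $g$.

Call step $t$ *long* if $\operatorname{dist}(y_t,y_{t+1})>\kappa r$. Every later element of the path is higher than $y_t$, so its Euclidean distance from $y_t$ then exceeds $r$. The starting points of long steps are thus $r$-separated in $\mathcal C$. There are $O((\Lambda/r)^d)=\tilde O(1/w)$ of them.

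The elements of the path with $a_i<g\le a_{i+1}$ are consecutive and lie in $S_i$. Every element of $E_i$ is higher than all of them. A step from one of them that is not long satisfies $|y_{t+1}-y_t|\le\kappa R(y_t)$. This holds by definition if $R(y_t)=r$, and by (ii) otherwise.

Remove the long steps and the at most $m$ steps that change $i$. What remains is a collection of chains. By (i), $h\le L\,(m+1+\tilde O(1/w))=\tilde O(1/w)$.

**Claim 6 (Upper bound).** *Let $d\ge2$. Uniformly over $f\in\mathcal F_\beta$, with probability at least $1-1/n$,*
$$H\le\bar H=\tilde O\big(n^{1/d_*}\big).$$

### D. Smooth data and query complexity

Now fix $f$, $d_c$, and $\delta_c$, and let $\bar\rho=\mathbb E\rho$. On a fixed ball, the first two derivatives of the kernel are bounded uniformly in its centre. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives, with probability $1-o(1)$,
$$|\nabla\rho-\nabla\bar\rho|=O\big(\sqrt{\log n/n}\big)\quad\text{throughout that ball}.\tag{10}$$

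Suppose that $f$ has a positive lower bound on some ball. The function $\bar\rho$ is analytic, positive, and vanishes at infinity, so it is not constant on that ball. By (10), there are a smaller ball $B$ and a vector $u\ne0$ such that $|\nabla\rho-u|\le|u|/4$ on $B$ with probability $1-o(1)$. With probability $1-o(1)$, every ball of radius $\ell=C(\log n/n)^{1/d}$ inside $B$ also contains an element.

Let $x$ be an element in the concentric ball of half the radius. Any element $y\in B(x+3\ell u/|u|,\ell)$ satisfies $\rho(y)-\rho(x)\ge|u|\ell>0$. So the link from $x$ has length $O(\ell)<\delta_c$. A path starting near the centre needs $\Omega(1/\ell)$ links to leave the smaller ball.

**Claim 7.** *Fix $d_c$, $\delta_c$, and $f\in\mathcal F_\beta$ with a positive lower bound on some ball. With probability $1-o(1)$, $H=\Omega((n/\log n)^{1/d})$. If also $\beta\ge d-2+1/d$, then $H=\tilde\Theta(n^{1/d})$.*

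Every continuous density has such a ball. The claim covers both synthetic families of Ref. [4], whose fits for Gaussian mixtures gave, for example, $d_{\rm eff}=3.22$ when $d=5$. With a Gaussian kernel of fixed width, such a discrepancy must disappear as $n$ grows.

Inserting Claim 6 into the bound of Ref. [4] and into Claim 3 gives the query complexities.

**Claim 8.** *Uniformly over $f\in\mathcal F_\beta$, with probability $1-O(1/n)$, the algorithm of Ref. [4] solves exact decision clustering in $\tilde O(n^{3/2+1/d_*})$ queries. In the Euclidean case, for $1/n\le\varepsilon\le1$, the algorithm of Section IV solves $\varepsilon$-decision clustering with the same probability in*
$$\tilde O\big(n^{1/2+1/d_*}+1/\varepsilon\big)$$
*queries.*

## VI. Datasets with tall trees

We now show that the second term of (1) is necessary. Distances are Euclidean, and by rescaling we take $d_c=1$. Put $\alpha=2+\beta-1/d$ and $G(x)=e^{-|x|^2}$. In this section we write a point as $x=(x',x_d)$ and call the last coordinate vertical.

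The sampling density will contain a sequence of winding staircases, one for each range of $n$. Each rises slowly across the level sets produced by the earlier ones.

### A. Construction

Let $\phi_0\ge0$ be a smooth radial bump supported in $B(2e_d,1)$, scaled so that $\nabla(G*\phi_0)(0)=e_d$. Put $C_1=5\sqrt d$ and $\sigma=1/(100C_1)$. There is a small ball $B_0$ about the origin on which this gradient stays within $\sigma$ of $e_d$, even after any sufficiently small mass is added to $\phi_0$.

We need a lattice path $z_1=0,z_2,\dots,z_{M^d}$ in $\{0,\dots,2M\}^d$ with unit steps and nondecreasing last coordinate, whose nonconsecutive vertices are at least $\sqrt2$ apart. In one dimension, take the segment. In each further dimension, place copies of the previous path in the even layers and traverse them in alternating directions. Join them through single vertices in the odd layers. At the end, keep the first $M^d$ vertices.

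Fix a large $k_0$. We define the stages $\phi_k$, for $k\ge k_0$, by induction. At stage $k$, put
$$M=2^k,\qquad r=k^{-3}M^{-1},\qquad w=k^{-3}M^{-d},\qquad c_k=-e_d/k,$$
$$g_k=G*\Big(\phi_0+\sum_{k_0\le l<k}\phi_l\Big),\qquad\Psi_k(x)=\big(x',\,g_k(x)-g_k(c_k)\big).$$
As long as the added mass is small, $\|D\Psi_k-I\|\le\sigma$ on $B_0$. So $\Psi_k$ is a change of coordinates there that distorts distances by at most $1\%$. Its derivatives of each order are bounded uniformly in $k$.

For $1\le j\le M^d$, put $u_j=rz_j+jwe_d$. The *stone* $T_j\subset B_0$ is the preimage under $\Psi_k$ of the vertical cylinder with centre $u_j$, radius $r/100$, and half-height $w/4$. The stones are disjoint and lie in $B_k=B(c_k,C_1k^{-3})$. On $T_j$ set
$$\phi_k(x)=k^{-2}w^\beta\,\psi\!\left(\frac{(\Psi_k(x)-u_j)'}{r},\frac{(\Psi_k(x)-u_j)_d}{w}\right).$$
Here $\psi\ge0$ is a fixed smooth bump supported inside the cylinder of radius $1/100$ and half-height $1/4$. Outside the stones, $\phi_k=0$.

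Derivatives of $\phi_k$ of order $q$ are $O(k^{-2}w^{\beta-q})$, so $\|\phi_k\|_{C^\beta}=O(k^{-2})$. Each stone has mass of order
$$k^{-2}w^{1+\beta}r^{d-1}=k^{-2-3(d+\beta)}M^{-d\alpha}.\tag{11}$$
Hence stage $k$ has total mass $O(k^{-2}M^{1-d})$. For large $k_0$ the added mass stays small, as the induction requires.

Let $f=(\phi_0+\sum_k\phi_k)/Z$, where $Z$ is the normalizing constant. This density is continuous, compactly supported, and has finite $C^\beta$ norm.

### B. Climbing a staircase

Let $\pi_k$ be a small constant times (11), so that each stone of stage $k$ has probability at least $\pi_k$. Given $n$, choose the largest $k$ with $\pi_k\ge2\log n/n$. Then
$$M^d=\tilde\Theta(n^{1/\alpha}).$$
There are $O(n)$ stones in stages $k_0,\dots,k$, and each is empty with probability at most $n^{-2}$. We work on the event that none is empty and (10) holds on $B_0$.

The stages from $k$ onwards have total mass $o(M^{1-d})$. The sampling error is $O(\sqrt{\pi_k})=O(M^{1/2-d})$, since $d\alpha\ge2d-1$. As $w/r=M^{1-d}$, we obtain
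$$|\nabla(Z\rho-g_k)|=o(w/r)\quad\text{on }B_0.\tag{12}$$

Points in consecutive stones of stage $k$ are at most $1.1r$ apart. For nonconsecutive stones, the monotonicity of the last coordinate gives $|u_i-u_j|\ge r|z_i-z_j|\ge\sqrt2\,r$, so their points are at least $1.3r$ apart. The rest of the support is much farther away.

If $x\in T_j$ and $y\in T_{j+1}$, then $g_k(y)-g_k(x)\ge w/2$. By (12), $\rho(y)>\rho(x)$. So for $j<M^d$, each element of $T_j$ has its nearest-higher in $T_j\cup T_{j+1}$, at distance below $\delta_c$. A path that enters $T_j$ must visit every later stone. In particular, $H\ge M^d-1$.

Many paths make this climb. The gradient of $Z\rho$ is within $2\sigma$ of $e_d$ on $B_0$, and the balls $B_l$ are stacked vertically with gaps much larger than their radii. Elements of later stages are therefore higher than those of earlier stages. For $k_0\le l<k$, an element of stage $l$ has its nearest-higher in stage $l$ or $l+1$. That link has length at most $2k_0^{-2}$, which we may take to be below $\delta_c$.

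Every path from stage $k_0$ thus enters stage $k$, at the element $y\in T_j$ nearest to some $x\in B_{k-1}$. For any $y\in B_k$,
$$|y-x|=y_d-x_d+O(k^{-4}),\qquad \big|\Psi_k(y)_d-(y-c_k)_d\big|\le k^{-3}/100.$$
Comparing the entry point with an element of $T_1$ gives $(j-2)w\le k^{-3}/50+O(k^{-4})$, so $j\le M^d/2$. Hence every element of stage $k_0$ has depth at least $M^d/2$. That stage has fixed positive probability.

### C. The range of exponents

Suppose that $\alpha<d$, so that $d_*=\alpha$. Given $\alpha'\in[d_*,d]$, run the construction with smoothness $\beta'=\alpha'-2+1/d\ge\beta$. Together with Claim 6, this gives $H=\tilde\Theta(n^{1/\alpha'})$.

We can also keep only a sparse sequence of stages, with $g_k$ summing over the retained ones. The bound $H\ge M^d-1$ needed no other stage to be occupied. It still gives $H=\tilde\Omega(n^{1/d_*})$ along a subsequence of sample sizes.

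After $j$ stages have been retained, the normalized partial sum is $C^\infty$. By Claim 6, there is $n_j\ge j$ at which it has $H\le n_j^{1/d+1/j}$ with probability at least $1-1/j$. Choose the later stages with total mass at most $1/(jn_j)$. They change the law of a sample of size $n_j$ by $O(1/j)$ in total variation. So $H\le n^{1/d+o(1)}$ along a second subsequence.

**Claim 9 (Sharpness).** *Fix $d\ge2$, $0\le\beta<d-2+1/d$, and $d_c,\delta_c>0$, with Euclidean distances. Each of the following is realized by a continuous, compactly supported sampling density of finite $C^\beta$ norm that does not depend on $n$.*

1. *With probability $1-o(1)$, a fixed positive fraction of the elements have depth $\tilde\Theta(n^{1/d_*})$.*
2. *For any prescribed $\alpha'\in[d_*,d]$, $H=\tilde\Theta(n^{1/\alpha'})$ with probability $1-o(1)$.*
3. *The ratio $\log H/\log n$ tends in probability to $1/d_*$ along one subsequence and to $1/d$ along another.*

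In all these examples, the distance from a random element to its nearest neighbour is of order $n^{-1/d}$, by the Lebesgue differentiation theorem. The scaling of nearest neighbours therefore does not determine the effective dimension.

## VII. Conclusions

For Gaussian-kernel DPC on independent samples in fixed dimension, the worst-case effective dimension over $\beta$-Hölder densities with exponential tails is $\min\{d,2+\beta-1/d\}$. With enough smoothness it equals the number of free coordinates, as the informal argument of Ref. [4] suggested. High dimension alone is not enough: when $\beta<1/d$, the height can exceed $\sqrt n$ polynomially however large $d$ is. When $d\ge3$ and $\beta>1/d$, the height bound yields a sublinear quantum algorithm for Euclidean decision clustering with estimated densities, while the classical query complexity over the class is linear.

Two directions remain open. The first concerns the scope of the height law. Our proof does not cover the step kernel or widths that shrink polynomially with $n$. Its logarithmic exponents also grow with $d$ and $\beta$, so the results are asymptotic. The second concerns optimality. Claim 9 limits algorithms that follow paths one link at a time, and we have not shown that condition (2) is necessary for every quantum speedup.
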